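\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\osom}{\mathsf{OSOM}}
\newcommand{\UCB}{\mathsf{UCB}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{\textbf{A short proof of simultaneously optimal regret for multi-armed and linear contextual bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

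\begin{document}
\maketitle

\begin{abstract}
The main theorem of Chatterji, Muthukumar and Bartlett states that, for well-conditioned stochastic contexts, their algorithm $\osom$ has gap-dependent logarithmic regret when the rewards ignore the contexts, and minimax regret when the rewards are linear in them.
We give a short, self-contained proof that one efficient algorithm meets both guarantees, under their hypotheses and at their rates.
The algorithm has to be modified, because the literal statement is false: we show that $\osom$ has linear regret on an instance with two arms and one-dimensional contexts.
The modified algorithm plays each $\UCB$ arm twice and tests the differences of the rewards. Its analysis needs no matrix concentration, and it need not know how well conditioned the contexts are.
\end{abstract}

\section{Introduction}

In a \textit{linear contextual bandit}, a learner sees a context $\alpha_{i,t}\in\R^d$ for each of $K$ arms in each of $n$ rounds. It picks one arm and observes only that arm's reward,
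\begin{align}\label{eq:model}
g_{i,t}=\mu_i+\ip{\theta^*}{\alpha_{i,t}}+\eta_{i,t}.
\end{align}
When $\theta^*=0$ this is a multi-armed bandit, and $\UCB$~\cite{ACF02} has regret $\mathcal{O}(\log n)$ whatever the value of $d$. For general $\theta^*$, ignoring the contexts can cost linear regret, and the rate to aim for is $\tO(\sqrt{(d+K)n})$~\cite{Aue02,CLRS11}.

Chatterji, Muthukumar and Bartlett~\cite{CMB20} proposed a way to obtain both rates without knowing which case holds. Their algorithm $\osom$ runs $\UCB$ alongside a sequential test, and moves to a contextual rule if the test fails. Its analysis takes ten lemmas, largely because the estimates of the biases $\mu_i$ enter the estimate of $\theta^*$, which in turn enters the test. This raises a question:

\emph{How much of this estimation is needed to decide whether the contexts can safely be ignored?}

\subsection{Our contributions}

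We prove both regret guarantees (Theorem~\ref{thm:main}) by a route that avoids this chain of estimates.
\begin{enumerate}
\item If an arm is played twice in a row, the difference of its two rewards does not involve its bias. Testing $\theta^*=0$ is then a plain regression test.
\item If every context effect $\ip{\theta^*}{\alpha_{i,t}}$ is at most $\varepsilon$ in size, the textbook $\UCB$ inequality holds with an extra $2\varepsilon$. This one inequality handles both models.
\item A passed test forces $\varepsilon$ to be small. To see this we need the contexts to be spread out only in the single fixed direction $\theta^*$, which is a scalar Chernoff bound.
\end{enumerate}
After a failed test we use Auer's layered elimination, which we analyze in full. The only outside tools are two standard martingale inequalities, and Appendix~\ref{app:tools} proves these too.

Our theorem is not about the unmodified $\osom$, and it cannot be: Proposition~\ref{prop:counter} shows that Theorem~3(b) of~\cite{CMB20} fails for that algorithm.\footnote{Statement numbers refer to the arXiv version of~\cite{CMB20}.} We keep its structure, namely $\UCB$, a sequential test and at most one switch. We change the test and the rule used after the switch. Section~\ref{sec:alg} compares the two statements in detail.

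\subsection{Related work}

The problem, the target rates and the test-then-switch design come from~\cite{CMB20}, where the design is traced to Bubeck and Slivkins~\cite{BS12}. The argument of~\cite{CMB20} applies the matrix Freedman inequality twice, once for the smallest eigenvalue of the design and once for the errors in the biases. It then controls an optimistic parameter estimate by Freedman's inequality and a variance bound for maxima. None of these steps appears here.

The closest later result is by Muthukumar and Krishnamurthy~\cite{MK22}. One of their algorithms recovers both rates for i.i.d.\ diverse contexts, with $K$ treated as a constant, and also covers weaker diversity conditions that we do not consider. It combines the square-loss gap estimator of Foster, Krishnamurthy and Luo~\cite{FKL19} with an adaptive exploration schedule and a linear bandit subroutine. Ghosh, Sankararaman and Ramchandran~\cite{GSR21} adapt to $\nm{\theta^*}$, building on the confidence sets of~\cite{CMB20}. They already cancel a bias by pairwise differences, in an initial exploration phase on one fixed arm. We apply that device along the trajectory of $\UCB$, where it costs at most one more pull per arm in the regret bound.

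Our second phase is a pared-down form of $\mathsf{SupLinRel}$~\cite{Aue02} and $\mathsf{SupLinUCB}$~\cite{CLRS11}; see~\cite{LWZ19} for a sharper analysis of this family. The independence argument in Lemma~\ref{lem:levels} is Auer's. Counting uncertain rounds through a determinant is also standard~\cite[Chapter~19]{LS20}; we normalize the determinant so that the biases cost no extra logarithm. Our test is calibrated by the self-normalized inequality of Abbasi-Yadkori, P\'al and Szepesv\'ari~\cite{APS11}.

\section{Problem statement}

\paragraph{Notation and definitions.} We write $\nm{v}$ for the Euclidean norm, $\nm{v}_V^2=v^\top Vv$, and $e_1,\dots,e_K$ for the standard basis of $\R^K$. A random variable $\xi$ is $\sigma$-sub-Gaussian if $\E e^{s\xi}\le e^{s^2\sigma^2/2}$ for all real $s$.

\subsection{Setup}

The setting is that of~\cite{CMB20}. There are $K\ge2$ arms with rewards~\eqref{eq:model}, where $|\mu_i|\le1$, $\nm{\theta^*}\le1$ and $\nm{\alpha_{i,t}}\le1$. The noise variables $\eta_{i,t}$ are independent and $\sigma$-sub-Gaussian. In~\cite{CMB20} each context is drawn independently of the past. We use only that the contexts are \emph{exogenous}: the whole array $(\alpha_{i,t})$ is independent of the array $(\eta_{i,t})$ and is unaffected by the learner. Let $A_t$ be the arm played in round $t$, and let $\cF_t$ be generated by the contexts and noise of rounds $1,\dots,t$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i\le 2$.

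\textbf{Simple Model}: Here $\theta^*=0$, and the regret is $R^s_n=\sum_{t\le n}\Delta_{A_t}$.

\textbf{Complex Model}: Here $\theta^*$ is any vector in the unit ball, and for all $i$, $t$ and $v\in\R^d$,
\begin{gather*}
\E[\alpha_{i,t}\mid\cF_{t-1}]=0,\qquad
\E[\alpha_{i,t}\alpha_{i,t}^\top\mid\cF_{t-1}]\succeq\rmin I\succ0,\\
\E[e^{\ip{v}{\alpha_{i,t}}}\mid\cF_{t-1}]\le e^{\rmax\nm{v}^2/2}.
\end{gather*}
These conditions imply $d\le1/\rmin$ and $\kappa:=\rmax/\rmin\ge1$. Unlike~\cite{CMB20}, we do not need the arms to have independent contexts or a common covariance. The regret is
\[
R^c_n=\sum_{t\le n}\Big[\max_i\big(\mu_i+\ip{\theta^*}{\alpha_{i,t}}\big)-\mu_{A_t}-\ip{\theta^*}{\alpha_{A_t,t}}\Big],
\]
and each round contributes at most $4$ to it.

The learner knows $n$, $\sigma$ and a confidence parameter $\delta\in(0,1)$. Throughout,
\[
L:=\log(2Kn^2/\delta)>1.
\]

\section{Construction of Confidence Sets}

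\paragraph{Before the switch.} Let $T_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds, and let $\bar g_{i,t}$ be their average reward. The $\UCB$ index is
\[
\tilde\mu_{i,t}:=\bar g_{i,t}+\sigma\sqrt{2L/T_i(t)},\qquad\text{with $\tilde\mu_{i,t}:=\infty$ if $T_i(t)=0$.}
\]
Rounds $2m-1$ and $2m$ form \emph{block} $m$, in which one arm $i_m$ is played twice. Define
\[
y_m:=g_{i_m,2m}-g_{i_m,2m-1},\qquad z_m:=\alpha_{i_m,2m}-\alpha_{i_m,2m-1},\qquad \xi_m:=\eta_{i_m,2m}-\eta_{i_m,2m-1}.
\]
The bias cancels, so $y_m=\ip{\theta^*}{z_m}+\xi_m$. With $V_m:=I+\sum_{k\le m}z_kz_k^\top$, our test is
\begin{align}\label{eq:test}
\Big\lVert\sum_{k\le m}y_kz_k\Big\rVert_{V_m^{-1}}\le b:=\sigma\sqrt{6dL}.
\end{align}
It asks whether $0$ lies within $V_m$-distance $b$ of the ridge estimate of $\theta^*$.

\paragraph{After the switch.} Put $x_{i,t}:=(\alpha_{i,t},e_i)$ and $w^*:=(\theta^*,\mu_1,\dots,\mu_K)$ in $\R^{d+K}$, so that arm $i$ has mean reward $\ip{w^*}{x_{i,t}}$. Algorithm~\ref{alg:main} files each round after the switch in exactly one of the sets $\Psi_0,\Psi_1,\dots$, which we call \emph{levels}. Each level keeps its own ridge estimate, with $\lambda:=1/(Kn)$:
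\[
U_\ell:=\lambda I+\sum_{s\in\Psi_\ell}x_{A_s,s}x_{A_s,s}^\top,\qquad
\hat w_\ell:=U_\ell^{-1}\sum_{s\in\Psi_\ell}g_{A_s,s}\,x_{A_s,s}.
\]
A level's own rewards never influence which data it receives. Its confidence intervals therefore have the dimension-free multiplier of a fixed design, $\beta:=\sigma\sqrt{2L}+\sqrt{2/n}$.

\begin{lemma}\label{lem:levels}
With probability at least $1-\delta$, at the start of every round $t$ after the switch,
\[
|\ip{\hat w_\ell-w^*}{x_{i,t}}|\le\beta\,\nm{x_{i,t}}_{U_\ell^{-1}}\qquad\text{for all $i\in[K]$ and $0\le\ell<n$.}
\]
\end{lemma}
The proof is in Appendix~\ref{app:omitted}.

\section{Algorithm and main result}\label{sec:alg}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\osom$ with paired pulls (play stops after round $n$)}\label{alg:main}
\For{$m=1,2,\dots$}{
Choose $i_m\in\arg\max_i\tilde\mu_{i,2m-2}$ and play it in rounds $2m-1$ and $2m$.\;
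If Condition~\eqref{eq:test} is violated, \emph{switch}: leave this loop, with all levels $\Psi_\ell$ empty.\;
}
\For{each remaining round $t$}{
Set $\cA\leftarrow[K]$ and $\ell\leftarrow0$.\;
\While{$\nm{x_{i,t}}_{U_\ell^{-1}}\le2^{-\ell}$ for all $i\in\cA$}{
$\cA\leftarrow\{i\in\cA:\ \ip{\hat w_\ell}{x_{i,t}}\ge\max_{j\in\cA}\ip{\hat w_\ell}{x_{j,t}}-2\beta2^{-\ell}\}$, then $\ell\leftarrow\ell+1$.\;
}
Play an arm $i\in\cA$ with $\nm{x_{i,t}}_{U_\ell^{-1}}>2^{-\ell}$, and file $t$ in $\Psi_\ell$.\;
}
\end{algorithm}

Whenever several arms qualify, Algorithm~\ref{alg:main} takes the one with the smallest label. Since $1\le\nm{x_{i,t}}^2\le2$, we have $U_\ell\prec4nI$, and so $\nm{x_{i,t}}_{U_\ell^{-1}}^2>1/(4n)$. The body of the while loop therefore runs only at levels with $4^\ell<4n$, and in particular with $\ell<n$. Each round takes time polynomial in $d$, $K$ and $\log n$. Neither $\rmin$ nor $\rmax$ is an input.

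\begin{theorem}\label{thm:main}
Let $D:=\min\{1/\rmin,\sqrt{\kappa dn}\}$. Outside an event of probability at most $5\delta$, Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}[(a)]
\item Under the \emph{Simple Model},
\[
R_n^s\le\sum_{i:\Delta_i>0}\Big[2\Delta_i+\frac{8\sigma^2L}{\Delta_i}\Big]
\le\sum_{i:\Delta_i>0}\Big[3\Delta_i+\frac{16\sigma^2}{\Delta_i}\log\Big(\frac{2Kn}{\Delta_i\delta}\Big)\Big].
\]
\item Under the \emph{Complex Model},
\[
R_n^c\le132\,\sigma L\sqrt{\kappa dn}+51\,\sigma\sqrt{KnL}+40K+128LD.
\]
\end{enumerate}
\end{theorem}

For $\sigma=1$, the right-hand side of Part~(a) is exactly the bound in Theorem~3(a) of~\cite{CMB20}. For other $\sigma$, that theorem multiplies the whole sum by $\sigma$. This scaling cannot be right, since the first $K$ rounds of $\osom$ cost $\sum_i\Delta_i$ however small $\sigma$ is. Our factor $\sigma^2$ is the one in the lower bound for Gaussian noise~\cite{LR85}.

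Part~(b) gives the rate claimed in their Theorem~3(b),
\[
\tO\Big(\sigma\Big(\sqrt{\rmax/\rmin}\,\sqrt d+\sqrt K\Big)\sqrt n\Big).
\]
Its last two terms are at most logarithmic in $n$, and the first two absorb them whenever $\sigma\ge1$ and $n\ge K$. No logarithmic factor is lost either. For $n\ge4K+1/\rmin$, Part~(b) implies their explicit bound $4(K+1)+4\mathcal W_{\delta/n}(n,n)$ up to an absolute constant factor (see Appendix~\ref{app:omitted}). We do not claim that this factor is $1$.

\section{Analysis}

Let $\varepsilon:=\nm{\theta^*}\min\{1,\sqrt{2\rmax L}\}$, with $\varepsilon:=0$ under the simple model. We use four events. They refer to the run in which the first loop is never left, which agrees with the real run up to the switch.
\begin{align*}
\cE_1&:=\Big\{\Big|\sum_{s\le t:\,A_s=i}\eta_{i,s}\Big|\le\sigma\sqrt{2L\,T_i(t)}\ \text{ for all $i$ and $t\le n$}\Big\},\\
\cE_2&:=\Big\{\Big\lVert\sum_{k\le m}\xi_kz_k\Big\rVert_{V_m^{-1}}\le b\ \text{ for all $m\le n/2$}\Big\},\\
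\cE_3&:=\big\{|\ip{\theta^*}{\alpha_{i,t}}|\le\varepsilon\ \text{ for all $i$ and $t\le n$}\big\},\\
\cE_4&:=\Big\{\sum_{k\le m}\ip{\theta^*}{z_k}^2\ge(m\rmin-4L)\nm{\theta^*}^2\ \text{ for all $m\le n/2$}\Big\}.
\end{align*}
Each fails with probability at most $\delta$. For $\cE_1$, apply the sub-Gaussian tail bound (Theorem~\ref{thm:tools}(i)) to the noise in the first $k$ pulls of arm $i$, for each of the $Kn$ pairs $(i,k)$. For $\cE_3$, apply it to each of the $Kn$ contexts. For $\cE_2$, condition on all contexts. Then $z_k$ is determined by earlier noise, and $\xi_k$ is $\sqrt2\sigma$-sub-Gaussian given that noise. Since $\log\det V_m\le d\log(1+2n)\le dL$, Theorem~\ref{thm:tools}(ii) bounds the squared norm by $2\sigma^2(dL+2L)\le b^2$.

For $\cE_4$ we may assume $\theta^*\ne0$. Let $X_k:=\ip{\theta^*}{z_k}^2/(4\nm{\theta^*}^2)\in[0,1]$. The arm $i_k$ is $\cF_{2k-2}$-measurable and its next two contexts are conditionally uncorrelated, so $\E[X_k\mid\cF_{2k-2}]\ge\rmin/2$. As $e^{-x}\le1-x/2$ on $[0,1]$, we get $\E\exp(-\sum_{k\le m}X_k)\le e^{-m\rmin/4}$. By Markov's inequality, $\sum_{k\le m}X_k<m\rmin/4-L$ has probability at most $e^{-L}\le\delta/n$, and we sum over $m$.

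From now on we assume $\cE_1,\dots,\cE_4$ and the conclusion of Lemma~\ref{lem:levels}. This excludes probability at most $5\delta$, and the rest of the argument is deterministic.

\subsection{Regret under the simple model}

The first lemma is the usual $\UCB$ inequality. It holds under both models.

\begin{lemma}\label{lem:ucb}
If arm $i$ is chosen for a block after $T\ge1$ earlier pulls, then $\Delta_i\le2\varepsilon+2\sigma\sqrt{2L/T}$.
\end{lemma}
\begin{proof}
By $\cE_1$ and $\cE_3$, the average of the first $k$ rewards of any arm is within $\varepsilon+\sigma\sqrt{2L/k}$ of its bias. So at the time $t$ of the choice,
\[
\mu^*-\varepsilon\le\max_j\tilde\mu_{j,t}=\tilde\mu_{i,t}\le\mu_i+\varepsilon+2\sigma\sqrt{2L/T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Part (a) of Theorem~\ref{thm:main}]
Here $y_k=\xi_k$, so by $\cE_2$ the algorithm never switches. Apply Lemma~\ref{lem:ucb}, with $\varepsilon=0$, to the last block of a suboptimal arm $i$. This gives $T_i(n)\le2+8\sigma^2L/\Delta_i^2$, which is the first inequality. The second follows from $L\le2\log(Kn/\delta)$ and $\Delta_i\le2$.
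\end{proof}

\subsection{Regret under the complex model}

We bound the regret before and after the switch separately.

\begin{lemma}\label{lem:before}
The regret incurred in the first loop is at most
$64\,\sigma L\sqrt{\kappa dn}+3\sigma\sqrt{KnL}+8K+64LD$.
\end{lemma}
\begin{proof}
Let $m\le n/2$ be the number of tests passed. The first loop lasts at most $2m+2$ rounds.

\textbf{Step (i)} \emph{(Regret in terms of $m\varepsilon$)}: By $\cE_3$, a pull of arm $i$ costs at most $\Delta_i+2\varepsilon$. Write $T_i=T_i(2m)$. Applying Lemma~\ref{lem:ucb} with $T=T_i-2$ gives
\[
T_i\Delta_i\le4+2\varepsilon T_i+2\sigma\sqrt{2LT_i},
\]
and this is trivially true if $T_i\le2$. We sum over the arms, using $\sum_iT_i=2m$ and $\sum_i\sqrt{T_i}\le\sqrt{Kn}$, and add $8\le4K$ for the last two rounds. The regret is at most
\[
8K+3\sigma\sqrt{KnL}+8m\varepsilon.
\]

\textbf{Step (ii)} \emph{(Bound on $m\varepsilon$)}: By the definition of $\varepsilon$, and since $2m\le n$,
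\begin{align}\label{eq:meps}
(m\varepsilon)^2\le\kappa nL\cdot m\rmin\nm{\theta^*}^2.
\end{align}
Suppose first that $m\rmin\le8L$. Then $m\varepsilon\le8L/\rmin$ because $\varepsilon\le1$, and $m\varepsilon\le L\sqrt{8\kappa n}$ by~\eqref{eq:meps}. Hence $m\varepsilon\le8LD$.

Otherwise, $\cE_4$ shows that $q:=\sum_{k\le m}\ip{\theta^*}{z_k}^2\ge m\rmin\nm{\theta^*}^2/2\ge4\nm{\theta^*}^2$. Test $m$ was passed, so Cauchy--Schwarz, Condition~\eqref{eq:test} and $\cE_2$ give
\[
q=\Big\langle\theta^*,\ \sum_{k\le m}(y_k-\xi_k)z_k\Big\rangle\le2b\,\nm{\theta^*}_{V_m}=2b\sqrt{q+\nm{\theta^*}^2}\le b\sqrt{5q}.
\]
Thus $m\rmin\nm{\theta^*}^2\le2q\le10b^2=60\sigma^2dL$, and~\eqref{eq:meps} yields $m\varepsilon\le8\sigma L\sqrt{\kappa dn}$.
\end{proof}

\begin{lemma}\label{lem:after}
The regret incurred after the switch is at most
$68\,\sigma L\sqrt{dn}+48\,\sigma\sqrt{KnL}+32K+64dL$.
\end{lemma}
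\begin{proof}
\textbf{Step (i)} \emph{(Cost of a round)}: When the body of the while loop runs at level $\ell$, Lemma~\ref{lem:levels} shows that the mean of every arm in $\cA$ is estimated to within $\beta2^{-\ell}$. So a best arm of the round is never removed, and every arm that remains is within $4\beta2^{-\ell}$ of it. A round filed at level $\ell\ge1$ therefore costs at most $8\beta2^{-\ell}$.

\textbf{Step (ii)} \emph{(Size of a level)}: We claim that $|\Psi_\ell|\le4^\ell\Gamma$, where $\Gamma:=2K+4dL$. Let $N_i$ count the pulls of arm $i$ filed in $\Psi_\ell$ so far, so that the last $K$ diagonal entries of $U_\ell$ are $\lambda+N_i$. Consider
\[
\Phi:=\frac{\det U_\ell}{\lambda^d\prod_i(\lambda+N_i)}.
\]
Initially $\Phi=1$. A positive definite matrix has determinant at most the product of its diagonal entries, so $\Phi\le(1+n/\lambda)^d\le e^{dL}$ at all times. Filing a pull of arm $i$ with feature vector $x$ multiplies $\Phi$ by
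\[
\frac{1+\nm{x}^2_{U_\ell^{-1}}}{1+1/(\lambda+N_i)}.
\]
This factor is at least $1$, since $1=\ip{x}{(0,e_i)}^2\le\nm{x}_{U_\ell^{-1}}^2(\lambda+N_i)$ by Cauchy--Schwarz. Moreover, a filed pull has $\nm{x}^2_{U_\ell^{-1}}>u:=4^{-\ell}$. So once $N_i\ge2/u$, the factor is at least $(1+u)/(1+u/2)\ge1+u/3\ge e^{u/4}$. There are thus at most $4dL/u$ pulls of this kind and at most $2K/u$ others, which proves the claim.

\textbf{Step (iii)} \emph{(Summing)}: In $\sum_\ell2^{-\ell}|\Psi_\ell|$, the levels with $2^\ell\le\sqrt{n/\Gamma}$ contribute at most $2\sqrt{\Gamma n}$, by Step~(ii) and a geometric sum. The other levels hold at most $n$ rounds and contribute at most $\sqrt{\Gamma n}$. Level $0$ costs at most $4\Gamma$. Since $\Gamma\ge8$, the regret is at most
\[
4\Gamma+24\beta\sqrt{\Gamma n}=4\Gamma+24\sqrt{2\Gamma}+24\sigma\sqrt{2L\Gamma n}\le16\Gamma+48\,\sigma\sqrt{KnL}+68\,\sigma L\sqrt{dn}.\qedhere
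\]
\end{proof}

\begin{proof}[Proof of Part (b) of Theorem~\ref{thm:main}]
Recall that $\kappa\ge1$ and $d\le1/\rmin$. If $n\ge d$ then $d\le D$, and we add the bounds of Lemmas~\ref{lem:before} and~\ref{lem:after}. If $n<d$ then $n\le D$, and $R^c_n\le4n$ suffices.
\end{proof}

\section{A counterexample for the original algorithm}

This section is not needed for Theorem~\ref{thm:main}. It shows why the algorithm had to change.

The index of arm $i$ in $\osom$ is the average $\bar g_{i,t}$ of all its observed rewards, plus a bonus of order $\sigma\sqrt{L/T_i(t)}$. Before its switch, $\osom$ maximizes the index. Afterwards it maximizes the index plus $\max_{\theta\in\Theta_t}\ip{\theta}{\alpha_{i,t}}$, where $\Theta_t$ is a confidence set shared by all arms.\footnote{If $\Theta_t$ is empty, the rule is undefined, and any nonempty compact set may be substituted. The argument does not depend on $\Theta_t$, on the test, or on whether the switch is permanent.} In either mode, \emph{when all arms have the same context, $\osom$ plays an arm of largest index.}

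\begin{proposition}\label{prop:counter}
Let $K=2$, $d=1$, $\theta^*=1$ and $(\mu_1,\mu_2)=(1/3,0)$. Let all contexts and noise variables be independent uniform signs, so that $\sigma=\rmin=\rmax=1$. For every fixed $\delta$, the regret of $\osom$ is at least $n/600$ with probability tending to $1$ as $n\to\infty$.
\end{proposition}
\begin{proof}
The optimal rule plays arm $2$ exactly when $(\alpha_{1,t},\alpha_{2,t})=(-1,1)$, and each deviation from it costs at least $1/3$. By the strong law of large numbers, the following holds almost surely. In the first $t$ rounds the optimal rule would pull the two arms $3t/4+o(t)$ and $t/4+o(t)$ times, with total rewards $t/2+o(t)$ and $t/4+o(t)$. Also, the two contexts are equal in $t/2+o(t)$ of these rounds.

Fix such an outcome, and suppose that $\osom$ with horizon $n$ deviates at most $n/200$ times. Rewards are bounded by $3$ in absolute value. So for $n/2\le t\le n$, its pull counts and reward totals differ from those above by at most $0.01t$ and $0.03t$. Uniformly over these $t$,
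\[
\bar g_{1,t}\le\frac{0.53}{0.74}+o(1)<0.72+o(1),\qquad \bar g_{2,t}\ge\frac{0.22}{0.26}-o(1)>0.84-o(1),
\]
and both bonuses are $o(1)$. For large $n$, arm $2$ therefore has the larger index at all these times. Hence $\osom$ plays arm $2$ in $n/4-o(n)$ rounds with equal contexts. Each of these is a deviation, which is a contradiction for all large $n$.
\end{proof}

Theorem~3(b) of~\cite{CMB20} would give regret $\tO(\sqrt n)$ on this instance. The step that the example contradicts is their Lemma~9, whose proof treats $A_t$ as fixed before the contexts of round $t$ are drawn. After the switch, an arm is chosen partly because its context is favourable, so its average reward can overestimate its bias by a constant.

\section{Discussion}

Both rates of~\cite{CMB20} are attainable at once, and the model selection step needs only a perturbed $\UCB$ inequality and a test on reward differences. We close with two limitations.
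\begin{itemize}[leftmargin=*]
\item Lemma~\ref{lem:levels} relies on exogenous contexts, so we make no claim about Part~(b) when the law of the contexts reacts to past rewards. For arbitrary adaptive contexts, which may also depend on $\theta^*$, Jin~\cite{Jin26} proves a lower bound of order $d^{3/4}\sqrt n$ when $K=d$ and $n\ge d^2$.
\item The moment conditions on the contexts serve only to establish $\cE_3$ and $\cE_4$, and $\kappa$ enters only before the switch. We do not know the best possible dependence on $\kappa$ for an algorithm that also satisfies Part~(a).
\end{itemize}

\appendix

\section{Omitted Proof Details}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Give each level $\ell$ its own independent copy $\eta^{(\ell)}$ of the noise array, and let a round filed in $\Psi_\ell$ take its noise from that copy. The level and the arm are chosen before the round's noise is used, so the law of the run is unchanged.

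Fix $\ell$, and condition on the contexts and on all noise arrays other than $\eta^{(\ell)}$. This fixes the time of the switch. Whether a round is filed at one of the levels $0,\dots,\ell$, and if so at which level and with which arm, is determined by its contexts, by $U_0,\dots,U_\ell$ and by $\hat w_0,\dots,\hat w_{\ell-1}$. By induction on the round, none of these depends on $\eta^{(\ell)}$. So at the start of any round $t$, the set $\Psi_\ell$ and the vectors $x_s:=x_{A_s,s}$ for $s\in\Psi_\ell$ are deterministic. For $x=x_{i,t}$,
\[
\ip{\hat w_\ell-w^*}{x}=\sum_{s\in\Psi_\ell}\big(x^\top U_\ell^{-1}x_s\big)\,\eta^{(\ell)}_{A_s,s}-\lambda\,x^\top U_\ell^{-1}w^*.
\]
The squares of the coefficients in the sum add up to at most $\nm{x}^2_{U_\ell^{-1}}$. By Theorem~\ref{thm:tools}(i), the sum exceeds $\sigma\sqrt{2L}\,\nm{x}_{U_\ell^{-1}}$ in absolute value with probability at most $2e^{-L}=\delta/(Kn^2)$. The last term is at most $\sqrt\lambda\,\nm{w^*}\nm{x}_{U_\ell^{-1}}\le\sqrt{2/n}\,\nm{x}_{U_\ell^{-1}}$ in absolute value, because $\nm{w^*}^2\le2K$. A union bound over the $Kn^2$ triples $(i,t,\ell)$ finishes the proof.
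\end{proof}

\paragraph{Comparison with the explicit bound of~\cite{CMB20}.} This paragraph supports only the remark after Theorem~\ref{thm:main}. We use the functions $\mathcal W$, $\mathcal K$ and $\Upsilon$ from Section~5 of~\cite{CMB20} with $\delta'=\delta/n$, and $\gtrsim$ hides absolute constants. Let $n\ge4K+1/\rmin$. For $n/2\le t<n$, their definitions give
\[
\mathcal K_{\delta'}(t,n)\ge\frac{\Upsilon_{\delta'}(t,n)}{1+\rmin t}\gtrsim\frac{(1+\sigma\sqrt L)\sqrt{nL}}{\rmin n}.
\]
Consequently,
\begin{align*}
\mathcal W_{\delta'}(n,n)&\gtrsim\sigma\sqrt{KnL}+\sqrt{\rmax}\sum_{n/2\le t<n}\mathcal K_{\delta'}(t,n)\\
&\gtrsim\sigma\sqrt{KnL}+\sigma L\sqrt{\kappa n/\rmin}+\sqrt{nL/\rmin}.
\end{align*}
Now $d\le1/\rmin$ and $\min\{n,LD\}\le\sqrt{nL/\rmin}$. So Part~(b), together with $R^c_n\le4n$, gives $K+\mathcal W_{\delta/n}(n,n)\gtrsim R_n^c$.

\section{Concentration Inequalities and Technical Results}\label{app:tools}

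Part~(i) below is the Azuma--Hoeffding bound for sub-Gaussian increments. Part~(ii) is Theorem~1 of~\cite{APS11}. We recall their standard proofs.

\begin{theorem}\label{thm:tools}
Let $(\mathcal H_k)$ be a filtration. Suppose that $\xi_k$ is $\mathcal H_k$-measurable and is $\tau$-sub-Gaussian given $\mathcal H_{k-1}$.
\begin{enumerate}[(i)]
\item Let $c_1,\dots,c_n$ be scalars, with $c_k$ being $\mathcal H_{k-1}$-measurable and $\sum_kc_k^2\le v$ for a constant $v>0$. Then $|\sum_kc_k\xi_k|\le\tau\sqrt{2vL}$ with probability at least $1-2e^{-L}$.
\item Let $z_k\in\R^d$ be $\mathcal H_{k-1}$-measurable, and put $S_m=\sum_{k\le m}\xi_kz_k$ and $V_m=I+\sum_{k\le m}z_kz_k^\top$. With probability at least $1-\delta$,
\[
\nm{S_m}^2_{V_m^{-1}}\le\tau^2\big(\log\det V_m+2\log(1/\delta)\big)\qquad\text{for all $m$.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For each $u\in\R^d$, the process $M_m(u)=\exp\big(\ip{u}{S_m}/\tau-\frac12\sum_{k\le m}\ip{u}{z_k}^2\big)$ is a nonnegative supermartingale that starts at $1$. For~(i), take $d=1$, $z_k=c_k$ and $u=\pm\sqrt{2L/v}$, and apply Markov's inequality. For~(ii), average over $u\sim\mathcal N(0,I)$. This gives the supermartingale $(\det V_m)^{-1/2}\exp\big(\nm{S_m}^2_{V_m^{-1}}/(2\tau^2)\big)$. By the maximal inequality, it ever exceeds $1/\delta$ with probability at most $\delta$.
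\end{proof}

\end{document}
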